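# A GAP THEOREM FOR ALMOST SELF-SCALED BARRIERS

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a self-scaled barrier, the size of a dual point $s$ measured at a primal point $x$ equals the size of $x$ measured at $s$. We ask how nearly this can hold on other cones. Let $F$ be any logarithmically homogeneous self-concordant barrier for a finite-dimensional cone $K$. Suppose that the ratio of the two step-to-boundary measures, or of the two squared local norms, varies by a factor less than 2 over all interior pairs $(x,s)$. We prove that $K$ is then exactly a direct product of a self-scaled cone and cones over smooth strictly convex bodies. The same is true if Rothaus's identity holds with a bounded error of any size. The constant 2 depends on neither the dimension nor the barrier parameter, and it is best possible. The smooth strictly convex factors cannot be omitted in general, but if $F$ is a hyperbolic barrier, each of the hypotheses makes $K$ self-scaled.

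**Key words.** Conic programming, self-concordant barrier, self-scaled cone, primal-dual symmetry, hyperbolic barrier, rigidity.

**AMS subject classifications.** 90C25, 90C51, 52A20, 17C50

## 1. Introduction.

The symmetric primal-dual methods of Nesterov and Todd [NT97, NT98] rest on exact symmetries between a self-scaled barrier $F$ and its conjugate $F_*$. For interior points $x$ and $s$ of the primal and dual cones, Lemmas 3.3, 3.2 and 3.10 of [NT98] give

$$\sigma_x(s)=\sigma_s(x),\qquad \|s\|_x=\|x\|_s,\qquad F_*(s-F'(x))+F(x)=F_*(s)+F(x-F_*'(s)).\tag{1.1}$$

Here $\sigma$ is the reciprocal of the step to the boundary and $\|\cdot\|$ is the local norm. The first two identities allow proximity to the central path to be measured on either side. The third goes back to Rothaus [Ro60].

The analysis of an algorithm can usually absorb constant factors. One might therefore hope for a large class of cones on which a well-chosen barrier satisfies (1.1) approximately. We show that there is a gap instead. If $\sigma_x(s)/\sigma_s(x)$ or $\|s\|_x^2/\|x\|_s^2$ varies by a factor less than 2 over all interior pairs, or if the error in the third identity is bounded, then every indecomposable factor of the cone is either self-scaled or smooth and strictly convex. Thus the second-order cone can be deformed at a small cost in symmetry. An indecomposable cone with a single flat piece or corner in its cross-section is either self-scaled or loses a factor of 2, whatever barrier is used.

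Much is known about exact symmetry. Self-scaled cones are the homogeneous self-dual cones [Gu96], and their self-scaled barriers are weighted log-determinants [HG02, HL02]. Hildebrand [Hi13] characterized these barriers by a differential equation. The closest result to ours is that of Walsh [Wa18]: a cone admitting a gauge-reversing map is homogeneous and self-dual. The first identity in (1.1) says that $-F'$ reverses gauges, so our theorem is a sharp stability version of Walsh's for gradient maps of barriers. His proof differentiates the exact identity to obtain automorphisms, a step that is unavailable here. We do borrow his ideas of letting gauges degenerate at extreme rays and of proving homogeneity by moving along such rays.

In a different direction, Dahl, Tunçel and Vandenberghe [DTV25] showed that another measure of the quality of primal-dual scalings obeys the same bound $4/3$ for all barriers of negative curvature as for self-scaled ones. Our result concerns the identities (1.1), and we claim no lower bound on iteration counts.

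The first part of the paper passes from the barrier to the faces of the cone. Section 2 contains the definitions. In Section 3 we attach a growth exponent to each extreme ray and compare the exponents of different rays. In Section 4 we show that a defect in the facial structure would produce another defect with a definitely smaller exponent, so that none can exist. This descent is the main new step and the source of the constant 2.

The second part identifies the cones. Section 5 uses only convex geometry. Its ideas are close to the work of Labardini-Fragoso, Neumann-Coto and Takane on modular face lattices [LNT12], to the compressions of Alfsen and Shultz [AS03], and to characterizations of Veronese varieties [KSV15]. We give a direct proof of the statement we need. Section 6 contains the main theorem, the examples showing that it is sharp, and two consequences.

## 2. Problem Formulation and Notation.

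Let $K$ be a pointed closed convex cone with nonempty interior in a space $E$ of dimension $n$, and let $K^*\subset E^*$ be its dual. We write $\langle u,x\rangle$ or $u(x)$ for the pairing, and $\preceq$ for the order defined by either cone.

Let $F$ be a *normal barrier* for $K$, that is, a self-concordant barrier with $F(\tau x)=F(x)-\nu\ln\tau$. Its conjugate $F_*(s):=\max_x\{-\langle s,x\rangle-F(x)\}$ is a normal barrier for $K^*$ with the same $\nu$. Put
$$x^*:=-F'(x),\qquad s^*:=-F_*'(s).$$
For $x\in\operatorname{int}K$ and $h\in E$, let
$$\|h\|_x:=\langle F''(x)h,h\rangle^{1/2},\qquad \sigma_x(h):=\min\{\beta\ge0: h\preceq\beta x\}.$$
Define $\|u\|_s$ and $\sigma_s(u)$ in the same way for $s\in\operatorname{int}K^*$ and $u\in E^*$. As in [NT98], a subscript from the other space is replaced by its image under $*$. Thus $\sigma_x(s)=\sigma_{x^*}(s)$ and $\|x\|_s=\|x\|_{s^*}$.

We use the following facts from Chapter 2 of [NN94]. The two maps $*$ are mutually inverse bijections between the interiors of the cones. The norms $\|\cdot\|_x$ on $E$ and $E^*$ are dual to each other, and $\|h\|_x\le1$ implies $x\pm h\in K$. Moreover,

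$$\langle x^*,x\rangle=\nu,\qquad F(x)+F_*(x^*)=-\nu,\qquad F(x)+F_*(s)\ge-\langle s,x\rangle,\tag{2.1}$$

$$\sigma_x(h)\le\|h\|_x\le\langle x^*,h\rangle\le\nu\sigma_x(h)\qquad(h\in K).\tag{2.2}$$

In particular $F$ is decreasing for $\preceq$, and $h\preceq\langle x^*,h\rangle x$ for $h\in K$.

**DEFINITION 2.1.** *For $x\in\operatorname{int}K$ and $s\in\operatorname{int}K^*$ let*
$$R_\infty:=\frac{\sigma_x(s)}{\sigma_s(x)},\qquad R_2:=\frac{\|s\|_x^2}{\|x\|_s^2},\qquad D:=F_*(s+x^*)+F(x)-F_*(s)-F(x+s^*).$$
*Taking suprema and infima over all such pairs, put*
$$\kappa_\infty(F):=\frac{\sup R_\infty}{\inf R_\infty},\qquad \kappa_2(F):=\frac{\sup R_2}{\inf R_2},\qquad \delta(F):=\sup|D|.$$

By (2.2), both $\kappa$'s are finite. All three quantities are unchanged when $F$ and $F_*$ are interchanged, so every statement below has a dual form. For a self-scaled barrier, $\kappa_\infty=\kappa_2=1$ and $\delta=0$.

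An *atom* of a cone is a nonzero vector on an extreme ray. Every nonzero element of the cone is a sum of atoms. We write $a\sim b$ if $a$ is a positive multiple of $b$. A cone of dimension at least three is *round* if all nonzero boundary points of the cone and of its dual are atoms. Equivalently, its compact cross-sections are smooth and strictly convex.

## 3. Growth of the barrier along extreme rays.

### 3.1. Pinched barriers.

For an atom $a$ of $K$ and $x\in\operatorname{int}K$, let
$$m(a,x):=\langle x^*,a\rangle/\sigma_x(a)\in[1,\nu].$$
For the standard barriers of linear and semidefinite programming, $m\equiv1$. In general, with $\sigma:=\sigma_x(a)$, we have $\sigma_{x+ta}(a)=\sigma/(1+t\sigma)$ for $t>-1/\sigma$. Hence

$$F(x)-F(x+a)=\int_0^1 m(a,x+ta)\,\frac{\sigma\,dt}{1+t\sigma}.\tag{3.1}$$

**LEMMA 3.1.** *For every atom $a$,*
$$\sup_x m(a,x)\le\min\{\kappa_\infty,\kappa_2\}\,\inf_x m(a,x).$$

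*Proof.* Take interior points $x_k\to a$. For $s\in K^*$, the number $\sigma_{x_k}(s)$ is the maximum of $s$ on $\{y\in K:\langle x_k^*,y\rangle\le1\}$. By (2.2) this set lies in $\{0\preceq y\preceq x_k\}$. A subsequence of these sets therefore converges in the Hausdorff metric to a subset of $\{0\preceq y\preceq a\}=[0,1]a$. So there is $\tau\ge0$ such that, along the subsequence, $\sigma_{x_k}(s)\to\tau\langle s,a\rangle$ for all $s\in K^*$. It follows that
$$R_\infty(x_k,x^*)\to\tau\,m(a,x)$$
for every $x$. Since $\inf R_\infty>0$, we have $\tau>0$, and the bound with $\kappa_\infty$ follows.

The unit ball of $\|\cdot\|_{x_k}$ in $E$ lies in $\{-x_k\preceq y\preceq x_k\}$, and $\{-a\preceq y\preceq a\}=[-1,1]a$. The same argument gives $\|s\|_{x_k}\to\tau'\langle s,a\rangle$ along a subsequence. Thus
$$r(x):=\|a\|_x^2/\langle x^*,a\rangle^2$$
varies by a factor at most $\kappa_2$. Put $g(t):=\langle(x+ta)^*,a\rangle$. Then $(1/g)'=r(x+ta)$, and $1/g\to0$ as $t\downarrow-1/\sigma$ by (2.2). Hence $1/m(a,x)=\sigma/g(0)$ is the average of $r(x+ta)$ over $-1/\sigma<t<0$. It too varies by a factor at most $\kappa_2$. ∎

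Only a coarse form of this property will be needed.

**DEFINITION 3.2.** *Let $\omega\ge1$. The barrier $F$ is $\omega$-pinched if there are a constant $C$ and exponents $\rho(a)\in[1,\nu]$, one for each extreme ray of $K$, such that*
$$\rho(a)\ln(1+\sigma_x(a))-C\le F(x)-F(x+a)\le\omega\rho(a)\ln(1+\sigma_x(a))+C\tag{3.2}$$
*for all atoms $a$ and all $x\in\operatorname{int}K$, and if the same holds for $F_*$ and $K^*$.*

**THEOREM 3.3.** *Every normal barrier is $\min\{\kappa_\infty,\kappa_2\}$-pinched. If $\delta(F)<\infty$, then $F$ is $1$-pinched.*

*Proof.* The first assertion follows from (3.1) and Lemma 3.1, with $\rho(a):=\inf_xm(a,x)$ and $C=0$.

Let $\delta<\infty$, fix an atom $a$, and take interior points $z_k\to a$. On $K^*$ define
$$\phi_k(s):=F_*(z_k^*)-F_*(z_k^*+s).$$
The gradient $y=(z_k^*+s)^*$ of $\phi_k$ satisfies $\langle z_k^*,y\rangle\le\nu$, so $0\preceq y\preceq\nu z_k$. The gradients are therefore bounded, and their distance from the line $Ra$ tends to zero uniformly. Hence a subsequence of the $\phi_k$ converges pointwise to a function of the form $\phi(\langle s,a\rangle)$. Passing to the limit in $|D(x,z_k^*)|\le\delta$ and then replacing $x$ by $x/t$, we get

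$$|F(x)-F(x+ta)-\phi(t\langle x^*,a\rangle)|\le\delta\qquad(t>0).\tag{3.3}$$

For $x$ with $\sigma_x(a)=1$ and $r\ge0$, let $\chi_x(r):=F(x)-F(x+(e^r-1)a)$. By (3.1), $1\le\chi_x'\le\nu$. If $y$ is another such point, then $\langle x^*,a\rangle/\langle y^*,a\rangle\in[1/\nu,\nu]$. Together with (3.3) this gives
$$|\chi_x-\chi_y|\le C:=2\delta+\nu\ln\nu.$$
For $y:=e^{-r}(x+(e^r-1)a)$ we have $\sigma_y(a)=1$ and $\chi_x(r+r')=\chi_x(r)+\chi_y(r')$. Thus $\chi_x$ is additive up to an error $C$.

By Hyers' doubling argument [Hy41], $\lim_j2^{-j}\chi_x(2^jr)$ exists, is additive, and is within $C$ of $\chi_x(r)$. It is independent of $x$ and lies between $r$ and $\nu r$, so it equals $\rho(a)r$ for some $\rho(a)\in[1,\nu]$. By logarithmic homogeneity, this is (3.2) with $\omega=1$. The dual statement follows by symmetry. ∎

### 3.2. Inequalities for the exponents.

In this subsection $F$ is $\omega$-pinched, and $O(1)$ denotes a quantity bounded in terms of $\nu$, $\omega$ and $C$ alone. We first show that the dual exponents also control the primal barrier.

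**LEMMA 3.4.** *If $x\in\operatorname{int}K$, $h\in K$, and $v$ is an atom of $K^*$, then*
$$F(x)-F(x+h)\ge\rho(v)\ln\frac{v(x+h)}{v(x)}-O(1).$$

*Proof.* Scale $v$ so that $v(x)=1$, and let $s:=(x+h)^*$. By (2.1),
$$F_*(s)=-\nu-F(x+h),\qquad F_*(s+v)\ge-\langle s+v,x\rangle-F(x)\ge-\nu-1-F(x).$$
Hence $F(x)-F(x+h)\ge F_*(s)-F_*(s+v)-1$. Now apply the dual form of (3.2), using $\sigma_s(v)\ge v(x+h)/\nu$. ∎

The next lemma follows $F$ around a nearly closed loop, made of one dual step and two primal steps.

**LEMMA 3.5.** *Let $u$ be an atom of $K^*$, let $G$ be a face of $K$, and let $f\in E^*$ satisfy $0\le f\le u$ on $G$. Suppose that $T\ge1$ and $a,b\in G$ satisfy*
$$u(a)=u(b)=1,\qquad f(a)\le1/T,\qquad f(b)>0.$$
*Then*
$$\rho\ln(Tf(b))\le(\omega-1)\rho(u)\ln T+O(1)\tag{3.4}$$
*holds with $\rho=\rho(b)$ if $b$ is an atom of $K$, and with $\rho=\rho(f)$ if $f$ is an atom of $K^*$.*

*Proof.* Fix $e\in\operatorname{int}K$ with $u(e)=1$. For $0<\epsilon\le1$ let
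$$z:=a+b+\epsilon e,\qquad p:=(z^*+Tu)^*.$$
Since $\langle z^*,p\rangle+Tu(p)=\nu$, we have $p\preceq\nu z$ and $u(p)\le\nu/T$. Also $\sigma_{z^*}(Tu)\le Tu(z)\le3T$. We obtain three inequalities:
$$\begin{aligned}
F(p)-F(z)=F_*(z^*)-F_*(z^*+Tu)&\le\omega\rho(u)\ln T+O(1),\\
F(p+a)-F(p)&\le-\rho(u)\ln T+O(1),\\
F(z)-F(p+a+b)&\le\nu\ln(\nu+1).
\end{aligned}$$
They follow respectively from (2.1) and (3.2), from Lemma 3.4, and from $p+a+b\preceq(\nu+1)z$. Their sum is

$$F(p+a)-F(p+a+b)\le(\omega-1)\rho(u)\ln T+O(1).\tag{3.5}$$

Let $\epsilon\to0$ along a sequence for which $p\to\bar p$. Then $0\preceq\bar p\preceq\nu(a+b)$, so $\bar p\in G$ and
$$f(\bar p+a)\le u(\bar p)+1/T\le(\nu+1)/T.$$
If $f$ is an atom, (3.4) follows by applying Lemma 3.4 to the left side of (3.5).

Suppose $b$ is an atom. If $\beta$ is a finite limit point of $\sigma_{p+a}(b)$, then $\beta(\bar p+a)-b$ lies in $K$, and hence in the face $G$. Applying $f$ gives $\beta\ge Tf(b)/(\nu+1)$. Now (3.4) follows from (3.5) and the lower bound in (3.2). ∎

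## 4. Two properties of the faces.

Throughout this section $F$ is $\omega$-pinched with $\omega<2$. The factor $\omega-1$ in (3.4) is then less than one.

**THEOREM 4.1.** *Every atom of $K^*$ vanishes at some nonzero point of every face of $K$ of dimension at least two. The same holds with $K$ and $K^*$ interchanged.*

For positive semidefinite matrices, this says that a hyperplane meets every two-dimensional subspace nontrivially.

*Proof.* Call an atom of either cone *bad* if it violates the assertion. Suppose bad atoms exist, and let $\rho_0\ge1$ be the infimum of their exponents. Since $\omega<2$, some bad atom $u$ satisfies

$$(\omega-1)\rho(u)<\rho_0.\tag{4.1}$$

By symmetry we can assume $u\in K^*$. Let $G$ be a face of $K$ with $\dim G\ge2$ and $u>0$ on $G\setminus\{0\}$. Then $B:=\{x\in G:u(x)=1\}$ is a compact convex set with more than one point. Put
$$\Sigma:=\{y\in K^*:\min_By=0\},\qquad W:=\operatorname{conv}\Sigma.$$
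The cone $W$ is closed, because $\Sigma$ is closed and $K^*$ is pointed. Since $u$ is an atom outside $\Sigma$, we have $u\notin W$. We establish three claims.

(a) *No extreme point $b$ of $B$ is bad.* Choose a linear $f$ with $\min_Bf=0$, $\max_Bf=1$ and $f(b)>0$. Letting $T\to\infty$ in (3.4) gives $\rho(b)\le(\omega-1)\rho(u)<\rho_0$.

(b) *There is $\eta\in(0,1)$ such that every atom $v$ of $K^*$ with $\min_Bv\le\eta\max_Bv$ lies in $\Sigma$.* We can assume $\max_Bv=1$. Apply (3.4) with $f=v$ and $T=1/\eta$, taking for $a$ and $b$ a minimizer and a maximizer of $v$ on $B$. This gives
$$\rho(v)\le(\omega-1)\rho(u)+O(1)/\ln(1/\eta).$$
For small $\eta$, independent of $v$, the right side is below $\rho_0$. Then $v$ is not bad, so it vanishes somewhere on $B$.

(c) *Every $y\in K^*$ with $\min_By\le\eta\max_By$ lies in $W$.* We can assume $y\notin\Sigma$. Let the minimum and the maximum be attained at extreme points $a$ and $b$ of $B$, and put $\lambda:=y(a)/y(b)\le\eta$. Then $y$ is a sum of atoms of the cone
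$$\{v\in K^*:v(a)=\lambda v(b)\}.$$
It suffices to show that each such atom $v$ is in $W$. As only one equation has been imposed, the smallest face of $K^*$ containing $v$ has dimension one or two. In the first case $v\in\Sigma$ by (b).

In the second case $v=v_1+v_2$, where the atoms $v_1,v_2$ of $K^*$ span a two-dimensional face. By (a), each of $a$ and $b$ annihilates $v_1$ or $v_2$. If they annihilate different ones, then $v_1,v_2\in\Sigma$. If both annihilate $v_1$, say, then $v_1\in\Sigma$ and $v_2(a)=\lambda v_2(b)$, so $v_2\in\Sigma$ by (b). This proves (c).

Now take distinct extreme points $a,b$ of $B$. Since $a-\eta b\notin K$, some $y_0\in K^*$ has $y_0(a)<\eta y_0(b)$. Thus $y_0(b)>0$, and $y_0\in W$ by (c). Consider the linear map
$$Ly:=y+\eta\,y(b)\,u.$$
For $y\in\Sigma$ we have $\min_BLy=\eta y(b)\le\eta\max_BLy$. By (c), $L$ maps $\Sigma$, and hence $W$, into $W$. Therefore
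$$L^jy_0=y_0+\big((1+\eta)^j-1\big)\,y_0(b)\,u\in W$$
for all $j$. Dividing by $(1+\eta)^j$ and letting $j\to\infty$, we get $u\in W$, a contradiction. ∎

**COROLLARY 4.2.** *If $u$ is an atom of $K^*$, $x\in K$ and $u(x)>0$, then $x=c+h$, where $c$ is an atom, $h\in K$ and $u(h)=0$.*

*Proof.* Choose $h$ maximal for $\preceq$ in the compact set $\{0\preceq h\preceq x,\ u(h)=0\}$. Then $u$ is positive at all nonzero points of the face generated by $x-h$. By Theorem 4.1, this face is a ray. ∎

**THEOREM 4.3.** *Let $u$ be an atom of $K^*$, let $v\in K^*$, and suppose $v\le u$ on a face $G$ of $K$. Then $v$ is a multiple of $u$ on $G$. The same holds with $K$ and $K^*$ interchanged.*

*Proof.* Now call an atom bad if it violates this assertion. Suppose there are such atoms, define $\rho_0$ accordingly, and choose a bad atom $u$ satisfying (4.1). We can assume $u\in K^*$. Let $v$ and $G$ witness that $u$ is bad.

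Take $x$ in the relative interior of $G$ with $u(x)=1$, and write $x=c+h$ as in Corollary 4.2. Then $c,h\in G$ and $v(h)=0$. Put
$$\lambda:=\inf\{v(a):a\in G,\ u(a)=1\},\qquad f:=v-\lambda u.$$
On $G$ we have $0\le f\le u$ and $f\not\equiv0$, so $f(c)=f(x)>0$. Lemma 3.5 applies with $b=c$ for every $T$, and gives $\rho(c)\le(\omega-1)\rho(u)<\rho_0$.

We show that $c$ is nevertheless bad. Choose $a\in G$ with $u(a)=1$ and $f(a)<f(c)$, and $t>0$ with $ta\preceq x$. Let $N$ be the face of $K^*$ generated by $u+v$. Since $h$ vanishes on $N$, we have $ta\le c$ as functions on $N$. But $u(a)=u(c)=1$ and $v(a)\ne v(c)$, so $ta$ is not a multiple of $c$ on $N$. This is a contradiction. ∎

## 5. The structure of the cone.

In this section we assume only that $K$ and $K^*$ satisfy the conclusions of Theorems 4.1 and 4.3, and hence of Corollary 4.2. For atoms $a\not\sim b$, the *line* $\ell(a,b)$ is the face of $K$ generated by $a+b$.

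### 5.1. Projections.

**LEMMA 5.1.** *If $a\not\sim b$ are atoms of $K$, some atom $u$ of $K^*$ has $u(a)=0<u(b)$.*

*Proof.* By the dual form of Corollary 4.2, a point of $\operatorname{int}K^*$ can be written as $v+h$, where $v$ is an atom, $h\in K^*$ and $h(a)=0$. Then $v$ is positive at all nonzero points of the face $K\cap h^\perp$. So this face is the ray through $a$, and $h(b)>0$. Take for $u$ a suitable term in a decomposition of $h$ into atoms. ∎

**LEMMA 5.2.** *Let $a\in K$ and $u\in K^*$ be atoms with $u(a)>0$. Put $H:=K\cap u^\perp$ and $N:=K^*\cap a^\perp$. Then $\dim H=\dim N$, and there is a linear projection $P=P_{a,u}$ onto $\operatorname{span}H$ with $Pa=0$ and the following property. For each atom $b\not\sim a$, the vector $Pb$ is an atom and*
$$P\,\ell(a,b)=\ell(a,b)\cap H=R_+Pb.$$
*In particular $PK\subset K$. Moreover, all elements of $N$ are multiples of one functional on $\ell(a,b)$.*

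*Proof.* Each $y\in\ell(a,b)$ satisfies $y\preceq t(a+b)$ for some $t$, so $y\le tb$ on $N$. By Theorem 4.3, $y$ is a multiple of $b$ on $N$. This gives the last assertion.

By Theorem 4.1, $\ell(a,b)\cap H$ contains an atom $h$. By Lemma 5.1, $h$ is not zero on $N$, so we can scale it to have $h=b$ on $N$. Since the atoms span $E$, the restriction map $\operatorname{span}H\to(\operatorname{span}N)^*$ is onto. By symmetry $\dim N\ge\dim H$, so this map is an isomorphism.

Let $Px$ be the element of $\operatorname{span}H$ that agrees with $x$ on $N$. Then $Pa=0$, $Pb=h$, and $P\ell(a,b)=R_+h$. As $P$ fixes $H$, also $\ell(a,b)\cap H=R_+h$. ∎

In the semidefinite case, $P$ is the map $x\mapsto MxM^T$ for an oblique projection $M$ of corank one.

**LEMMA 5.3.** *(i) A line is generated by any two nonproportional atoms in it. Hence all nonzero points of its relative boundary are atoms.*

*(ii) If an atom $c$ is not in a line, some atom of $K^*$ vanishes on the line but not at $c$.*

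*Proof.* Let the line be $\ell(a,b)$. Choose $u$ with $u(b)=0<u(a)$ and let $P:=P_{a,u}$, so that $Pb=b$.

If $c\not\sim a$ is an atom of $\ell(a,b)$, then $b\sim Pc\in\ell(a,c)$, so $\ell(a,c)=\ell(a,b)$. Two such exchanges prove (i).

If $c\notin\ell(a,b)$, then $Pc\not\sim b$ by (i). Choose $v\in K^*$ with $v(b)=0<v(Pc)$. Then $v\circ P\in K^*$ vanishes on $\ell(a,b)$ but not at $c$, and so does one of the atoms in its decomposition. ∎

### 5.2. The shape of a line.

We count $R^2_+$ among the second-order cones. Lemma 5.3(i) will be used without comment.

**LEMMA 5.4.** *Let $G$ be a line. Suppose that $\dim\ell(c,g)\ge3$ for some atoms $g\in G$ and $c\notin G$. Then $G$ is linearly isomorphic to a second-order cone.*

*Proof.* We can assume $\dim G\ge3$. Let $g'\not\sim g$ be an atom of $G$, and let $d_1,d_2$ be atoms of $G$ proportional to neither $g$ nor $g'$. We first construct a linear map $L$ with

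$$LK\subset K,\qquad LG=G,\qquad Lg\sim g,\qquad Lg'=g',\qquad Ld_1\sim d_2.\tag{5.1}$$

Choose an atom $c'\in\ell(c,g)$ proportional to neither $c$ nor $g$. Then $c'\notin G$. Choose an atom $u$ vanishing on $G$ but not at $c$, and put $Q:=P_{c,u}$. Then $Q$ fixes $G$ and $Qc'\sim g$. So $Q$ maps $\ell(c',y)$ into $G$ for every atom $y$ of $G$.

Since $g\notin\ell(c,d_2)$, some atom $v$ vanishes on $\ell(c,d_2)$ but not at $g$. By Theorem 4.1, $v$ vanishes at an atom $e\in\ell(c',d_1)$. We have $e\not\sim c'$, since otherwise $v$ would vanish on $\ell(c,c')\ni g$. We have $e\not\sim c$, since otherwise $\ell(c',d_1)$ would contain $g$ and equal $G$. The atom $Qe$ lies in $G$ and in $\ell(c,e)$, where $v$ vanishes. Hence $Qe\sim d_2$, and in particular $e\not\sim g'$.

Next, $c'\notin\ell(e,g')$, since otherwise $\ell(c',d_1)$ would contain $g'$ and equal $G$. Choose an atom $u'$ vanishing on $\ell(e,g')$ but not at $c'$. Then $u'(c)>0$. Otherwise $u'$ would vanish successively on $\ell(c,e)\ni d_2$, on $\ell(d_2,g')=G$, and on $\ell(c,g)\ni c'$.

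Put $Q':=P_{c',u'}$ and $L:=QQ'$. For an atom $y$ of $G$, the atom $Q'y\in\ell(c',y)$ is annihilated by $u'$, so $Q'y\not\sim c$. Thus $Ly$ is an atom of $G$. We also have $Q'g\in\ell(c,g)$, $Q'g'=g'$ and $Q'd_1\sim e$, which give the last three relations in (5.1).

The map $L$ is injective on $\operatorname{span}G$. Otherwise some relative boundary point of $G$ would have the same image as $g+g'$, whereas $L(g+g')$ is relatively interior. Since $L$ maps $G$ into $G$ and its boundary into its boundary, $LG=G$. This proves (5.1).

Choose $\alpha,\beta\in K^*$ with $\alpha(g)=\beta(g')=1$ and $\alpha(g')=\beta(g)=0$. By Lemma 5.2 their restrictions to $G$ are unique, so composition with $L$ only rescales them. Thus $L$ preserves
$$Z:=\operatorname{span}G\cap\ker\alpha\cap\ker\beta.$$
Let $\Gamma$ be the group of automorphisms of $G$ that fix $g$ and $g'$ and preserve $Z$. It preserves the convex body $S:=\{w\in Z:g+w+g'\in G\}$, which has $0$ in its interior. So $\Gamma$ is compact.

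Taking $d_i=g+w_i+g'$ with $w_i\in\partial S$ in (5.1), we see that $\Gamma$ is transitive on $\partial S$. Hence $S$ is a ball for a $\Gamma$-invariant inner product, and every $w\in Z$ is carried to $-w$ by some element of $\Gamma$. Consequently $G$ is preserved by the reflection that fixes $g$ and $g'$ and equals $-1$ on $Z$.

The section $\{\beta=1\}$ of $G$ is the epigraph of the convex function
$$\varphi(w):=\inf\{t:tg+w+g'\in G\}\in[0,\infty],\qquad w\in Z.$$
For $w_0\in\operatorname{dom}\varphi$, apply the preceding conclusion with the atom $\varphi(w_0)g+w_0+g'$ in place of $g'$. It says that $\operatorname{dom}\varphi$ is symmetric about $w_0$, and that $\varphi(w_0+w)-\varphi(w_0-w)$ is linear in $w$.

The first property gives $\operatorname{dom}\varphi=Z$. The second passes to mollifications of $\varphi$ and makes their third derivatives vanish. So $\varphi$ is a polynomial of degree at most two. Since $\varphi\ge0=\varphi(0)$ and $\{\varphi\le1\}=S$ is bounded, $\varphi$ is a positive definite quadratic form. Thus $G$ is a second-order cone. ∎

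### 5.3. The decomposition.

**THEOREM 5.5.** *Under the assumptions of this section, $K$ is a direct product of a homogeneous self-dual cone and finitely many round cones. Factors of either kind may be absent.*

*Proof.* We use induction on $n$, the case $n=1$ being trivial.

Suppose first that some line $G$ is not a second-order cone. By Lemma 5.4, $\ell(c,g)$ is two-dimensional for all atoms $g\in G$ and $c\notin G$. By Theorem 4.1, an atom of $K^*$ that is positive at one such $g$ vanishes at all such $c$. So every atom of $K^*$ vanishes either on $G$ or on the cone $K'$ generated by the atoms outside $G$. The spans of $G$ and $K'$ therefore meet only at $0$, and $K=G\times K'$.

The cone $G$ is strictly convex by Lemma 5.3. If the face of $G^*$ annihilating an atom of $G$ had dimension at least two, any other atom of $G$ would violate Theorem 4.1. So $G$ is round. Our assumptions pass to $K'$, and the induction hypothesis applies.

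Suppose now that all lines are second-order cones. For atoms $a,u$ with $u(a)=1$, let $P:=P_{a,u}$ and $P_0x:=u(x)a$. Then $PP_0=P_0P=0$. For $t>0$ define
$$D_t:=t^2P_0+t(I-P_0-P)+P.$$
Consider a line $\ell(a,b)$ and put $h:=Pb$. Being a second-order cone, the line has the form
$$\{\alpha a+w+\beta h:\ \alpha,\beta\ge0,\ \alpha\beta\ge|w|^2\},$$
where $|\cdot|$ is a Euclidean norm on the common kernel of $P_0$ and $P$ in its span. The map $D_t$ sends $(\alpha,w,\beta)$ to $(t^2\alpha,tw,\beta)$, so it preserves the line. Hence $D_t$ is an automorphism of $K$. By Lemma 5.2, $\det D_t=t^{2k(a)}$, where
$$2k(a):=n+1-\dim(K^*\cap a^\perp)>0$$
does not depend on $u$.

Fix $x\in\operatorname{int}K$ and an atom $a$. Choose an atom $u$ that vanishes at the boundary point $h:=x-a/\sigma_x(a)$, scaled so that $u(a)=1$. Then

$$D_tx=t^2a/\sigma_x(a)+h.\tag{5.2}$$

So the tangent space to the orbit of $x$ under the automorphism group contains every atom. All orbits in $\operatorname{int}K$ are therefore open, and $K$ is homogeneous.

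Let $\Phi(x):=\ln\int_{K^*}e^{-\langle s,x\rangle}ds$. It has a positive definite Hessian, and $\Phi(Lx)=\Phi(x)-\ln|\det L|$ for every automorphism $L$ [FK94, Section I.3]. Differentiating $\Phi$ along (5.2) gives
$$-\langle\Phi'(x),a\rangle=k(a)\sigma_x(a)$$
for all $x\in\operatorname{int}K$. With $x,a,u$ as above, $\sigma_y(a)\ge1/u(y)$ for all interior $y$, with equality at $y=x$. Comparing gradients at $x$, we get
$$\Phi''(x)a=k(a)\,u/u(x)^2.$$
By Corollary 4.2, every extreme ray of $K^*$ arises in this way from some $a$. Thus $\Phi''(x)K=K^*$, and $K$ is self-dual for the inner product $\Phi''(x)$. ∎

## 6. The Gap Theorem.

Homogeneous self-dual cones are self-scaled [Gu96, NT97]. Theorems 3.3, 4.1, 4.3 and 5.5 therefore prove the following.

**THEOREM 6.1.** *Suppose that $K$ has a normal barrier $F$ satisfying at least one of the conditions*
$$\kappa_\infty(F)<2,\qquad\kappa_2(F)<2,\qquad\delta(F)<\infty.\tag{6.1}$$
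*Then $K$ is a direct product of a self-scaled cone and finitely many round cones. Factors of either kind may be absent.* ∎

For example, all three conditions fail for every normal barrier on a nonsimplicial polyhedral cone, and for every normal barrier on the exponential cone.

### 6.1. Two examples.

The first example is a homogeneous cone going back to Vinberg [Vi63]. It shows that the constant 2 is best possible.

**PROPOSITION 6.2.** *Let $K$ be the cone of positive semidefinite $3\times3$ matrices with $x_{12}=0$, and let $F:=-\ln\det$. Then $K$ is not of the form in Theorem 6.1, and $\kappa_\infty(F)=\kappa_2(F)=2$.*

*Proof.* The cone is indecomposable, since two indecomposable faces with a common ray span $E$: the $2\times2$ blocks on the indices $\{1,3\}$ and $\{2,3\}$. It has the two-dimensional face $\{\operatorname{diag}(x_1,x_2,0)\}$. Round cones and indecomposable self-scaled cones have no two-dimensional faces. So the conclusion of Theorem 6.1 fails, and both $\kappa$'s are at least 2.

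Congruences by lower triangular matrices with zero $(2,1)$ entry act transitively on $\operatorname{int}K$ and change $F$ by constants. We can therefore take $x=I$. Identify $E^*$ with $E$ by the trace inner product, and let $\Pi$ set the $(1,2)$ and $(2,1)$ entries to zero. Put $Y:=(s^*)^{-1}$, so that $s=\Pi Y$. Then
$$\sigma_s(x)=\lambda_{\max}(Y),\qquad\|x\|_s^2=\operatorname{Trace}Y^2,\qquad\|s\|_x^2=\operatorname{Trace}(\Pi Y)^2.$$
Let $Y'$ be the principal block of $Y$ on $\{1,3\}$. Testing against matrices of rank one in $K$ gives
$$\max\{\lambda_{\max}(Y'),Y_{22}\}\le\sigma_x(s)\le\lambda_{\max}(Y)\le\lambda_{\max}(Y')+Y_{22}.$$
Also
$$0\le\|x\|_s^2-\|s\|_x^2=2Y_{12}^2\le Y_{11}^2+Y_{22}^2\le\|s\|_x^2.$$
Hence $R_\infty$ and $R_2$ both lie in $[1/2,1]$. ∎

The second example shows that no smaller constant greater than one would remove the round factors.

**PROPOSITION 6.3.** *For every $n\ge3$ and $\epsilon>0$ there is a round cone in $R^n$ that is not self-scaled and has a normal barrier with $\kappa_\infty,\kappa_2<1+\epsilon$ and $\delta<\epsilon$.*

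*Proof.* Let $q_0(x):=x_0^2-|\bar x|^2$ and $q:=q_0+\eta r$, where $r$ is smooth on $R^n\setminus\{0\}$ and homogeneous of degree two. Choose $r$ to vanish on a nonempty open part of the boundary of the second-order cone, but not on all of it. For small $\eta>0$, the closure $K$ of $\{x_0>0,\ q>0\}$ is a round cone. It is not a quadratic cone, so it is not self-scaled. Put $F:=-\ln q$.

Let $x\in\operatorname{int}K$ have $x_0=1$. The first two derivatives of $F$ at $x$ agree with those of the standard barrier of the Lorentzian form $\frac12q''(x)$. The third derivatives differ by $q'''(x)/q(x)$. Write $h=\lambda x+\bar h$ with $\bar h_0=0$. Since $q'''(x)[x]=0$, we have $q'''(x)[h,h,h]=O(\eta)|\bar h|^3$. With $A:=q'(x)\bar h/q(x)$, we also have
$$\|h\|_x^2=\lambda^2+(\lambda+A)^2-q''(x)[\bar h,\bar h]/q(x)\ge|\bar h|^2/q(x).$$
Hence $cF$ is a normal barrier for some $c=1+O(\eta)$. The factor $c$ leaves the $\kappa$'s unchanged and multiplies $\delta$ by $c$, so we compute with $F$.

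For interior points $x,z$ put $t:=\langle x^*,z\rangle$ and $\pi:=q(z)/q(x)$. We claim that, uniformly in $x$ and $z$,

$$\begin{aligned}\|z\|_x^2&=t^2-2\pi+O(\eta)t^2,\\ (\sigma_x(z)-t/2)^2&=t^2/4-\pi+O(\eta)t^2,\\ F(x)-F(x+z)&=\ln(1+t+\pi)+O(\eta).\end{aligned}\tag{6.2}$$

Suppose $x_0=z_0=1$, and let $d:=|z-x|$. On this hyperplane $q''=-2I+O(\eta)$. Taylor's formula and homogeneity give
$$\begin{aligned}q'(x)z&=q(x)+q(z)+(1+O(\eta))d^2,\\ q''(x)[z,z]&=2q(z)+O(\eta)d^2,\\ q(x+\lambda z)&=(1+\lambda)(q(x)+\lambda q(z))+(1+O(\eta))\lambda d^2\qquad(\lambda>0).\end{aligned}$$
In particular $t\ge1$ and $d^2\le2tq(x)$. The first and third relations in (6.2) follow, for arbitrary scalings of $x$ and $z$. If $z\ne x$ and $\sigma:=\sigma_x(z)$, then $q$ vanishes at $x+(x-z)/(\sigma-1)$. Expanding about $x$ gives $\sigma^2-t\sigma+\pi=O(\eta)t$, and hence the second relation.

Since $\sigma\ge t/2$, (6.2) shows that $\sigma_x(z)/t$ and $\|z\|_x^2/t^2$ are at least $1/2-O(\eta)$ and are determined by $\pi/t^2$ up to $O(\sqrt\eta)$.

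The map $q'$ is a small Lipschitz perturbation of a linear isomorphism, so we can define $q_*(q'(x)):=q(x)$. Then $q_*''=(q'')^{-1}$, $q_*(x^*)=1/q(x)$ and $F_*=-\ln q_*-2$. Since $4q_*''=q_0''+O(\eta)$, the relations (6.2) also hold for $F_*$.

The numerators and denominators of $R_\infty$ and $R_2$ all correspond to $t=\langle s,x\rangle$ and $\pi=q(x)q_*(s)$. The differences $F(x)-F(x+s^*)$ and $F_*(s)-F_*(s+x^*)$ both correspond to $t=\langle x^*,s^*\rangle$ and $\pi=1/(q(x)q_*(s))$. Hence $\kappa_\infty,\kappa_2=1+O(\sqrt\eta)$ and $\delta=O(\eta)$. ∎

### 6.2. Some consequences.

We do not determine in general which round cones satisfy (6.1). For the hyperbolic barriers of Güler [Gu97], only second-order cones occur.

**COROLLARY 6.4.** *Let $F=-\ln p$, where $p$ is a hyperbolic polynomial with hyperbolicity cone $K$. If one of the conditions (6.1) holds, then $K$ is self-scaled.*

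*Proof.* Write $K=G\times K'$ with $G$ round. We must show that $G$ is a second-order cone. Let $p=\prod p_i^{k_i}$, with $p_i$ irreducible of degree $d_i$. Call $p_i$ *active* if it vanishes on an open piece of the hypersurface $\partial G\times\operatorname{int}K'$. The zero sets of the active factors cover this hypersurface.

A polynomial vanishing on an open piece where $p_i$ vanishes is divisible by $p_i$. Applying this to derivatives of $p_i$, we see that an active factor depends only on the variables of $G$ and has a nonzero gradient at generic points of its piece. It has $d_i\ge2$ by strict convexity.

Let $p_1$ be an active factor of least multiplicity. Take generic atoms $a\not\sim b$ of $G$ in its piece, and a generic $y\in\operatorname{int}K'$. By strict convexity, $p_1'(b)a\ne0$ and $p_1'(a)b\ne0$. So the polynomial $t\mapsto p(b+y+ta)$ vanishes to order $k_1$ at $t=0$, and its degree is at least
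$$k_1(d_1-1)+\sum_{i\ne1\text{ active}}k_id_i.$$
The barrier is $\omega$-pinched with $\omega<2$. Apply (3.2) along this half-line. Letting $t\to0$ gives $\rho(a)\le k_1$, and letting $t\to\infty$ shows that the degree is at most $\omega\rho(a)<2k_1$. Thus $d_1=2$ and no other factor is active. The boundary of $G$ is a quadric. ∎

Finally, on a self-scaled cone the barrier itself is controlled.

**COROLLARY 6.5.** *Let $F$ be a normal barrier for a self-scaled cone $K$, and let $\kappa:=\min\{\kappa_\infty(F),\kappa_2(F)\}$. There is a self-scaled barrier $F_0$ for $K$ such that*
$$-F_0'(x)\preceq-F'(x)\preceq-\kappa^3F_0'(x)\qquad(x\in\operatorname{int}K).$$

*Proof.* Use the exponents $\rho(a)=\inf_xm(a,x)$ and their dual counterparts. Let $a$ and $u$ be atoms with $u(a)>0$. Lemma 3.4 with $h=ta$ and $t\to\infty$, together with (3.2), gives $\rho(u)\le\kappa\rho(a)$. By symmetry $\rho(a)\le\kappa\rho(u)$.

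For any two atoms of an irreducible factor $K_j$, some atom $u$ is positive at both. So if $\rho_j\ge1$ is the infimum of the exponents on $K_j$, Lemma 3.1 gives
$$\rho_j\le m(a,x)\le\kappa^3\rho_j$$
for all atoms $a$ of $K_j$. Let $\det_j$ be the Jordan determinant of $K_j$. The barrier $F_0:=-\sum_j\rho_j\ln\det_j$ is self-scaled [HG02], and $-\langle F_0'(x),a\rangle=\rho_j\sigma_x(a)$ for these atoms. The two inequalities therefore hold on all atoms, and hence on $K$. ∎
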